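# Sharp Lower Bounds on the Progress Inconsistency of Barrier Control With Independent Computation Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic Synchronous Parallel (PSP) trades throughput against progress inconsistency, the number of updates applied between a worker's read and its write. We ask how far any barrier can improve this trade-off if it cannot see the future and applies every update it starts. For i.i.d. computation times $X$ with finite mean and an unrestricted supply of workers, the least mean inconsistency at throughput $\lambda\to\infty$ is $(\kappa+o(1))\lambda$, where $\kappa$ is a ground-state energy. This constant is at least $\mathbb EX/2$. It equals the asynchronous value $\mathbb EX$ exactly when $\mathbb E\sin(\omega X)\ge0$ for all $\omega>0$. When $X$ is a positive constant plus a mixture of exponentials, we compute $\kappa$. Equal periodic batches then attain it at every utilisation below an explicit threshold exceeding $1/2$. For shifted exponential times, we prove the lower bound $\kappa\lambda-5/2$ at every system size, and below that threshold periodic batches come within $2+o(1)$ updates of it. We also prove a tight square-root law for worker classes with constant or exponential times, and exhibit two regimes in which PSP is suboptimal.

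**Index Terms**—Federated learning, barrier control, staleness, lower bounds, cluster crystals

## 1 INTRODUCTION

Federated learning trains one model on many devices whose computation times vary. A barrier control method decides when each device may read the model and begin its next update. Bulk Synchronous Parallel (BSP) waits for everyone, Asynchronous Parallel (ASP) never waits, and Stale Synchronous Parallel (SSP) tolerates a bounded lag. Zhao et al. [1] study Probabilistic Synchronous Parallel (PSP), in which a worker waits only for a sample of $\beta$ others.

Two of their metrics are independent of the learning task. *System progress* counts completed updates. *Progress inconsistency* counts the updates that reach the server while a worker computes [1, Sec. 6.6]. Their experiments place sampled BSP between BSP and ASP on both metrics. They leave open whether a different barrier could do much better.

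Towards an answer, we minimise the mean inconsistency $D$ at throughput $\lambda$ over all barriers that act on the observed past and discard no updates. Such a barrier may use clocks, randomness and complete knowledge of every worker's history. We obtain four results.

- For i.i.d. times with finite mean and enough workers, we identify the optimal high-throughput ratio $\kappa$ of $D$ to $\lambda$. Feedback cannot improve it. A Fourier condition decides whether any barrier beats the ASP ratio $\mathbb EX$ (Theorem 1).
- For shifted mixtures of exponentials, we prove that equal periodic batches attain $\kappa$ below an explicit utilisation threshold (Theorem 2). For shifted exponentials, they come within $2+o(1)$ updates of a lower bound valid at every size (Theorem 3).
- For worker classes with constant or exponential times and prescribed shares of the updates, we prove a tight square-root law (Theorem 4).
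- We show that freshly sampled BSP exceeds the optimum by the factor $1+2/(\beta+2)$ in the limit of many workers and small exponential jitter. With deterministic stragglers that are $m$ times slower, the grouping strategy of [1] can lose a factor of order $m$ (Section 6).

Section 2 reviews earlier work, Section 3 sets out the model, and Section 4 implements the periodic barrier. Section 5 proves the lower bounds, and Section 6 compares PSP with them.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Barrier Control Methods

PSP [1], [2] applies the test of BSP or SSP [3] to a sample of workers. Its convergence analysis takes a lag distribution as given, and its progress inconsistency is studied experimentally. Periodic aggregation [4] and the division of workers into speed tiers [5] are established designs. Our contribution concerning these two ideas is to prove that versions of them are optimal among all barriers.

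### 2.2 Delay and Throughput

Mean progress inconsistency is the *average delay* of the optimisation literature. For smooth objectives shared by all workers, it governs the iteration bounds of delay-adaptive SGD [6], [7]. Koloskova et al. [7] relate it to average concurrency, and Lemma 1(a) below is a form of their observation.

Dutta et al. [8] compare error and running time for particular synchronous and asynchronous schemes. Alahyane et al. [9] study related trade-offs in a queueing network. Tyurin and Richtárik [10] bound optimisation time from below, up to constant factors. We know of no earlier determination of the optimal delay at a given throughput over all adaptive barriers with random computation times.

### 2.3 Ground States of Bounded Potentials

Our problem leads to repelling particles on a line at high density. Likos et al. [11] proposed that such particles cluster when the Fourier transform of the potential has a negative part. Sütő [12] proved the corresponding distinction between uniform and non-uniform ground states. Up to boundary conditions, our $\kappa$ is his best superstability constant, and Theorem 1(c) transfers this known criterion to barriers.

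Exact clustered ground states are known for a class of finite-range potentials [13], and for $(1+x^\alpha)^{-1}$ with even integers $\alpha>2$ [14]. Theorem 2 finds a minimiser for an infinite-dimensional family of infinite-range potentials. It uses positive definite minorants that touch the potential on a lattice, a method due to Ventevogel and Nijboer [15] and Cohn and Kumar [16].

These works concern static configurations, whereas a barrier reacts to random completions. Theorem 1(a) and Lemma 3 handle this difference. Table 1 lists the outcomes.

TABLE 1. Optimal High-Throughput Ratio $D/\lambda$, Given Enough Workers

| Computation time | Ratio | Attained by |
|---|---|---|
| $\mathbb E\sin(\omega X)\ge0$ for all $\omega>0$ | $\mathbb EX$ | ASP |
| Constant $x$ | $x/2$ | BSP |
| Shifted mixture of exponentials | $\min_d c(d)$, see (2) | Periodic batches |
| Constant or exponential classes | $(\sum_jp_j\sqrt{\kappa_j})^2$ | Classes taking turns |

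## 3 BARRIERS AND THEIR TRADE-OFF

### 3.1 The Space of Barrier Control Methods

A run consists of $n$ updates performed by $P$ workers. Update $u$ reads the model at time $t_u\ge0$, occupies one worker for time $X_u$, and then writes. We number updates so that $t_1\le\dots\le t_n$. Simultaneous writes are serialised, and they precede reads at the same instant.

Unless classes are specified, the $X_u$ are independent copies of a variable $X>0$ with finite mean. We write $G(t)=\mathbb P(X>t)$.

A *barrier* chooses $t_w$ and an idle worker for update $w$ as measurable functions of an independent random seed and of $X_1,\dots,X_{w-1}$. It must be non-anticipating:

> **(NA)** If $u<w$ is still running at $t_w$, then replacing $X_u$ by any other value exceeding $t_w-t_u$ changes neither $t_w$ nor the chosen worker.

Every rule that acts on the observed history satisfies (NA). This includes BSP, ASP, SSP, and PSP with any of the sampling strategies of [1].

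### 3.2 Progress and Inconsistency

Let $T$ be the time of the last write. The throughput is $\lambda=n/\mathbb ET$, and the utilisation is $U=\lambda\,\mathbb EX/P$. The inconsistency of an update is the number of other writes between its read and its write. We denote its expected average over the run by $D$.

Updates $u<w$ *overlap* if $X_u>t_w-t_u$. Let $A$ be the number of overlapping pairs.

**Lemma 1.** *(a) $D=\mathbb EA/n$.*

*(b) Let $u<w$, and fix all randomness except $X_u$. The values of $X_u$ for which $u$ and $w$ overlap form either the empty set or a half-line $(s,\infty)$. On that half-line, $t_w=t_u+s$ and the worker of $w$ is constant.*

*Proof.* (a) In an overlapping pair, the second writer counts the first. Other pairs contribute nothing.

(b) The time $t_u$ does not depend on $X_u$. If the value $x$ gives an overlap with $t_w-t_u=s$, then by (NA) every value above $s$ gives the same $s$ and the same worker. If $x'$ gives an overlap with gap $s'$, then $\max(x,x')$ exceeds both gaps, so $s=s'$. ∎

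For continuous $X$, a long run of ASP has $\lambda\to P/\mathbb EX$ and $D\to P-1$. Varying its number of workers therefore traces the line $D=\lambda\,\mathbb EX-1$.

### 3.3 The Energy Constant

If read times are fixed in advance, two reads at distance $t$ overlap with probability $G(t)$. This suggests defining

$$I(L)=\inf_\rho\iint G(|s-t|)\,\rho(ds)\rho(dt),\qquad \kappa=\lim_{L\to\infty}\frac{L\,I(L)}2,\tag{1}$$

where $\rho$ ranges over probability measures on $[0,L]$.

The limit exists and lies in $[\mathbb EX/2,\mathbb EX]$. Indeed, uniform $\rho$ gives $I(L)\le2\mathbb EX/L$. Next, $[0,L]$ is covered by at most $L/x+1$ disjoint half-open intervals of length $x$. Two independent points from $\rho$ share one with probability at least $x/(L+x)$, so $I(L)\ge\mathbb E[X/(L+X)]$. Finally, splitting $\rho$ between two intervals gives

$$I(L_1+L_2)\ge\min_p\{p^2I(L_1)+(1-p)^2I(L_2)\}=\bigl(I(L_1)^{-1}+I(L_2)^{-1}\bigr)^{-1}.$$

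Thus $1/I$ is subadditive and nondecreasing, and Fekete's lemma applies.

For a period $d>0$, put

$$H(d)=\sum_{j\ge0}G(jd),\qquad c(d)=d\bigl(H(d)-\tfrac12\bigr).\tag{2}$$

Taking $\rho$ uniform on the multiples of $d$ in $[0,L]$ shows that $\kappa\le c(d)$.

## 4 IMPLEMENTATION OF THE PERIODIC BARRIER

Algorithm 1 realises $c(d)$ with finitely many workers. Choosing workers uniformly gives each the same expected share of the updates.

**Algorithm 1.** Periodic Barrier With Period $d$ and Batch Size $b$

```
Server (n = Kb updates):
  apply every write when it arrives
  at each time 0, d, ..., (K-1)d, for each of b slots:
      if some worker is idle then
          send the model to a uniformly chosen idle worker
      else postpone the slot
  wait until all running updates have finished
  run the postponed updates one at a time
Client:
  on receiving the model, compute an update and write it
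```

**Proposition 1.** *Let $0<\varepsilon\le1$ and $P\ge(1+\varepsilon)bH(d)$. Algorithm 1 has $D\le c(d)b/d-1/2$. As $K\to\infty$,*

$$\frac db-o(1)\le\frac1\lambda\le\frac db+e^{-\varepsilon^2b/3}\,\mathbb EX+o(1).$$

*Proof.* Give every slot an independent duration, and let postponed updates use fresh ones. Compare with an ideal system that never postpones. The updates started on schedule are a subset of the ideal ones, and postponed updates overlap nothing. Hence

$$\mathbb EA\le K\Bigl(\tbinom b2+b^2\sum_{j\ge1}G(jd)\Bigr),$$

which gives the bound on $D$.

Before any slot, the ideal number of running updates is a sum of independent Bernoulli variables with mean at most $bH(d)$. By Chernoff's bound, the slot is postponed with probability at most $e^{-\varepsilon^2b/3}$. The expected maximum of $n$ durations is $o(n)$, because $\mathbb EX<\infty$. Therefore

$$(K-1)d\le\mathbb ET\le Kd+o(n)+ne^{-\varepsilon^2b/3}\,\mathbb EX.\qquad∎$$

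## 5 LOWER BOUND ANALYSIS

We first show that $\kappa$ limits every barrier. We then compute it for shifted mixtures of exponentials, and finally prove bounds with explicit additive constants. Table 2 collects the notation.

TABLE 2. Notation

| Symbol | Meaning |
|---|---|
| $G$ | Survival function of the computation time |
| $\lambda$, $U$ | Throughput and utilisation |
| $D$, $A$ | Mean inconsistency and number of overlapping pairs |
| $\kappa$, $c(d)$ | Optimal energy and energy of period $d$ |
| $D^*(\lambda)$ | Infimum of $D$ over all $P$, $n$ and barriers with throughput at least $\lambda$ |

### 5.1 When Does Synchronisation Help?

**Lemma 2.** *If $g$ is even, continuous and positive definite, and $0\le g(t)\le G(|t|)$, then $\kappa\ge\int_0^\infty g$.*

*Proof.* We may assume $g\ne0$. The form $\langle\rho,\sigma\rangle=\iint g(s-t)\rho(ds)\sigma(dt)$ is positive semidefinite. Let $\rho$ be as in (1), and let $\sigma$ be Lebesgue measure on $[-y,L+y]$. By Cauchy–Schwarz,

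$$\iint G(|s-t|)\,\rho(ds)\rho(dt)\ge\frac{\langle\rho,\sigma\rangle^2}{\langle\sigma,\sigma\rangle}\ge\frac{2\left(\int_0^yg\right)^2}{(L+2y)\int_0^\infty g}.$$

Let $L\to\infty$ and then $y\to\infty$. ∎

**Theorem 1 (Optimal ratio).** *Let the computation times be i.i.d. and positive, with finite mean.*

*(a) For each $\delta>0$ there is $C=C(\delta,G)$ such that every barrier, for every $P$ and $n$, satisfies $D\ge(\kappa-\delta)\lambda-C$.*

*(b) $D^*(\lambda)\le\kappa\lambda$. Hence $D^*(\lambda)/\lambda\to\kappa$ as $\lambda\to\infty$.*

*(c) $\kappa=\mathbb EX$ if and only if $\mathbb E\sin(\omega X)\ge0$ for all $\omega>0$.*

*Proof.* (a) Assume $\lambda>0$ and fix $0<\varepsilon\le1/8$. Repeating independent runs back to back preserves $\lambda$ and $D$. By the law of large numbers, we may therefore assume that $n$ is arbitrarily large and that

$$\mathbb P\bigl(T\le(1+\varepsilon)n/\lambda\bigr)\ge1-\varepsilon.\tag{3}$$

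Choose $h>0$ with $G(h+h/\varepsilon)\ge1-\varepsilon$. Treating $t\ge h/\varepsilon$ and $t<h/\varepsilon$ separately gives

$$G(t+h)\ge(1-\varepsilon)\,G((1+\varepsilon)t)\qquad(t\ge0).\tag{4}$$

For $\ell\ge1$, let $M_\ell$ count the reads in $[(\ell-1)h,\ell h)$, and put

$$Z_\ell=\max_{w\le n}\Bigl|\sum_{u\le w}\mathbf 1\{t_u<\ell h\}\bigl(\mathbf 1\{t_u+X_u>\ell h\}-G(\ell h-t_u)\bigr)\Bigr|.$$

Since $t_u$ is determined by the seed and the earlier durations, the summands are martingale differences in $u$. Doob's inequality gives

$$\sum_\ell\mathbb EZ_\ell^2\le4\,\mathbb E\sum_u\sum_{\ell:\,\ell h>t_u}G(\ell h-t_u)\le4n(1+\mathbb EX/h).$$

Let $B=\sum_{u<w}G(t_w-t_u+h)$. If $t_w$ lies in cell $\ell$, every earlier update still running at $\ell h$ overlaps $w$. Since $\ell h\le t_w+h$,

$$A\ge B-\sum_\ell M_\ell Z_\ell\ge B-\varepsilon\sum_\ell M_\ell^2-\frac1{4\varepsilon}\sum_\ell Z_\ell^2.$$

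Each pair within one cell contributes at least $G(2h)\ge1/2$ to $B$, so $\sum_\ell M_\ell^2\le n+4B$. Thus

$$\mathbb EA\ge(1-4\varepsilon)\mathbb EB-C_1n,$$

where $C_1$ depends only on $\varepsilon$ and $G$.

On the event in (3), the points $(1+\varepsilon)t_u$ lie in $[0,L]$ with $L=(1+\varepsilon)^2n/\lambda$. Applying (4) and then (1) to their empirical measure gives $2B\ge(1-\varepsilon)(n^2I(L)-n)$. For large $n$, we have $I(L)\ge2(1-\varepsilon)\kappa/L$. Since $B\ge0$ always,

$$D\ge\frac{(1-4\varepsilon)(1-\varepsilon)^3}{(1+\varepsilon)^2}\,\kappa\lambda-C_1-\tfrac12.$$

A sufficiently small $\varepsilon$ proves (a).

(b) Choose $\rho$ on $[0,L]$ with energy at most $(1+\varepsilon)I(L)$. Draw $n=\lceil(1+\varepsilon)\lambda L\rceil$ read times independently from $\rho$, and take $P=n$. As $L\to\infty$, we have $\mathbb ET\le L+o(L)$, so the throughput eventually exceeds $\lambda$. Also

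$$D\le\tfrac12(n-1)(1+\varepsilon)I(L)\longrightarrow(1+\varepsilon)^2\kappa\lambda.$$

Now let $\varepsilon\to0$.

(c) The Fourier transform of $G(|t|)$ is $2\mathbb E\sin(\omega X)/\omega$. Suppose it is nonnegative. A bounded integrable function with nonnegative transform has integrable transform. By Fourier inversion and the right-continuity of $G$, the function $G(|t|)$ is then continuous and positive definite. Lemma 2 gives $\kappa\ge\mathbb EX$.

Conversely, take $\rho$ with density proportional to $1+\cos\omega t$ on $[0,L]$. Dominated convergence gives

$$\kappa\le\int_0^\infty G(s)\bigl(1+\tfrac12\cos\omega s\bigr)ds=\mathbb EX+\frac{\mathbb E\sin(\omega X)}{2\omega}.\qquad∎$$

Thus, at high throughput, watching the workers gains nothing at leading order over a timetable drawn in advance. No barrier improves on the ratio $\mathbb EX$ by more than a factor of two.

For gamma and Weibull times, ASP is asymptotically optimal exactly when the shape parameter $\alpha$ is at most 2. In the gamma case with unit scale, $\mathbb E\sin(\omega X)=(1+\omega^2)^{-\alpha/2}\sin(\alpha\arctan\omega)$. In the Weibull case, $e^{-|t|^\alpha}$ is classically positive definite exactly for $\alpha\le2$.

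### 5.2 Optimality of Periodic Batches

Suppose that $X$ is a constant $a>0$ plus a mixture of exponentials:

$$G(t)=1\quad(t\le a),\qquad G(t)=\int e^{-\mu(t-a)}\,\nu(d\mu)\quad(t\ge a).\tag{5}$$

Here $\nu$ is a probability measure on $(0,\infty)$ with $\int\mu^{-1}\nu(d\mu)<\infty$. The family includes shifted exponentials, Pareto laws with finite mean, and shifted gamma or Weibull laws of shape at most 1.

**Theorem 2 (Periodic batches are optimal).** *Under (5), there is a unique $d^*>a$ with*

$$\int e^{\mu a}q(\mu d^*)\,\nu(d\mu)=1,\qquad q(z)=\frac{z-1+e^{-z}}{\cosh z-1},\tag{6}$$

*and $\kappa=c(d^*)=\min_dc(d)$. The threshold $U^*=\mathbb EX/(\kappa+d^*/2)$ exceeds $1/2$.*

*Fix $0<U_0<U^*$, and run Algorithm 1 with period $d^*$ and $b=\lfloor U_0Pd^*/\mathbb EX\rfloor$. As $n\to\infty$ and then $P\to\infty$, its utilisation tends to $U_0$ and*

$$D\le\kappa\lambda-\tfrac12+o(1).$$

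*Proof.* We construct a minorant for Lemma 2 that equals $G$ at every multiple of $d^*$.

*Step 1: one exponential.* For $d\ge a$ and $r\ge0$, define

$$\varphi_\mu(r)=C_\mu\bigl(e^{\mu\min(r,d)}-1\bigr)e^{-\mu r},\qquad C_\mu^2=\frac{2\mu e^{\mu(a+d)}}{(e^{\mu d}-1)^2},\tag{7}$$

and set $\varphi_\mu(r)=0$ for $r<0$. This is $C_\mu$ times the convolution of $\mathbf 1_{[0,d]}$ with $\mu e^{-\mu r}\mathbf 1_{r\ge0}$. These two factors have autocorrelations $\Lambda(x)=(d-|x|)^+$ and $\frac\mu2e^{-\mu|x|}$. Since $\int\Lambda(x)e^{\mu x}dx=e^{-\mu d}(e^{\mu d}-1)^2/\mu^2$, we obtain

$$g_\mu(s):=\int\varphi_\mu(r+s)\varphi_\mu(r)\,dr=e^{\mu a}\,\frac{\int\Lambda(x)e^{-\mu|s-x|}\,dx}{\int\Lambda(x)e^{\mu x}\,dx}.\tag{8}$$

As an autocorrelation, $g_\mu$ is even, continuous and positive definite, and $0\le g_\mu\le g_\mu(0)$. Direct integration gives $g_\mu(0)=e^{\mu a}q(\mu d)$. The inequality $|s-x|\ge s-x$ gives

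$$g_\mu(s)\le e^{-\mu(s-a)},\qquad\text{with equality for }s\ge d.\tag{9}$$

*Step 2: the period.* By (8),

$$q(z)=\frac{\int_0^1(1-x)e^{-zx}\,dx}{\int_0^1(1-x)\cosh(zx)\,dx},$$

so $q$ is strictly decreasing. Also $q(z)=O((1+z)e^{-z})$. Therefore $Q(d)=\int e^{\mu a}q(\mu d)\nu(d\mu)$ is finite, continuous and strictly decreasing on $(a,\infty)$, with limit 0 at infinity. For $z>0$,

$$(z-1)e^z+1=\sum_{j\ge2}\frac{(j-1)z^j}{j!}>\cosh z-1,$$

so $e^zq(z)>1$. Monotone convergence gives $Q(a+)>1$. Hence (6) has a unique solution.

*Step 3: the minorant.* Take $d=d^*$ and $g=\int g_\mu\,\nu(d\mu)$. This function is continuous and positive definite, and $0\le g\le g(0)=1$. Together with (9), this shows that $g\le G$ on $[0,\infty)$, with equality at 0 and on $[d,\infty)$.

The triangle satisfies $d\sum_{j\in\mathbb Z}\Lambda(jd-y)=d^2=\int\Lambda$ for every $y$. Since $g$ is a convolution of $\Lambda$ with a nonnegative function, $\int_{\mathbb R}g=d\sum_{j\in\mathbb Z}g(jd)$. Thus $\int_0^\infty g=c(d^*)$, and Lemma 2 gives $\kappa\ge c(d^*)$. Section 3.3 gave $\kappa\le c(d)$ for all $d$.

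*Step 4: the workers.* We have $d^*/2<\kappa\le\mathbb EX$, so $U^*>1/2$. Since $d^*H(d^*)=\kappa+d^*/2$, the chosen batch satisfies $bH(d^*)\le(U_0/U^*)P$. Proposition 1 applies with a fixed $\varepsilon>0$. It gives $\lambda=b/d^*+o(1)$ and $D\le\kappa b/d^*-1/2$. ∎

Some assumption on the law is needed. If $X$ equals 1 or 10 with equal probability, then $c(d)=d(\mathbb E\lceil X/d\rceil-\frac12)\ge5$ for every $d$. Equal batches at times $0,1,2$ modulo 12 give $\kappa\le4$.

### 5.3 Bounds at Every System Size

The next lemma removes the loss $\delta\lambda$ from Theorem 1 whenever the minorant is the autocorrelation of a suitable function on $[0,\infty)$.

It also allows worker classes. Class $j$ has survival function $G_j$ and must supply exactly $p_jn$ updates. Each update has one independently pre-drawn duration per class and uses that of its worker's class. Lemma 1 holds unchanged.

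**Lemma 3 (Kernel bound).** *Let $\varphi_j\ge0$ be functions on $[0,\infty)$ that vanish where $G_j$ does, with $\int\varphi_j^2/G_j<\infty$ under the convention $0/0=0$. Suppose that*

$$\int_0^\infty\varphi_i(s+r)\varphi_j(r)\,dr\le G_i(s)\qquad\text{for all }i,j\text{ and }s\ge0.\tag{10}$$

*Then every barrier satisfies*

$$D\ge\frac\lambda2\Bigl(\sum_jp_j\int\varphi_j\Bigr)^2-\frac12\sum_jp_j\int\frac{\varphi_j^2}{G_j}.$$

*Proof.* We use inverse-probability weights, as in survival analysis. To an update $u$ of class $i$, attach the random function

$$v_u(t)=\mathbf 1\{t_u\le t<t_u+X_u\}\,\frac{\varphi_i(t-t_u)}{G_i(t-t_u)}.$$

Given its read time and class, $v_u(t_u+r)$ has mean $\varphi_i(r)$ and second moment $\varphi_i(r)^2/G_i(r)$.

Let $u<w$, and let $j$ be the class of $w$. Averaging $\int v_uv_w$ over $X_w$ gives

$$\int_0^\infty v_u(t_w+r)\varphi_j(r)\,dr.$$

This vanishes unless $u$ and $w$ overlap. Now fix all randomness except $X_u$. By Lemma 1(b), overlap is either impossible or is the event $\{X_u>s\}$, on which $t_w=t_u+s$ and $j$ is constant. In the second case, averaging over $X_u$ gives the left side of (10). The right side of (10) is the conditional probability of overlap. Hence

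$$\mathbb E\int v_uv_w\le\mathbb P(u\text{ and }w\text{ overlap}).$$

The sum $V=\sum_uv_u$ therefore satisfies

$$\mathbb E\int V=n\sum_jp_j\int\varphi_j,\qquad \mathbb E\int V^2\le2nD+n\sum_jp_j\int\frac{\varphi_j^2}{G_j}.$$

Since $V$ vanishes outside $[0,T]$, Cauchy–Schwarz gives $(\mathbb E\int V)^2\le\mathbb ET\cdot\mathbb E\int V^2$. Rearranging proves the claim. ∎

**Theorem 3 (Shifted exponential times).** *Let $X=a+\mathrm{Exp}(\mu)$, with $a>0$ and rate $\mu$. Every barrier, for every $P$ and $n$, satisfies*

$$D\ge\kappa\lambda-\tfrac52.$$

*Proof.* Apply Lemma 3 with one class and the kernel $\varphi$ of (7) at $d=d^*$. The proof of Theorem 2 gives (10), as well as $\int\varphi^2=g(0)=1$ and $\frac12(\int\varphi)^2=\int_0^\infty g=\kappa$.

It remains to show that $\int\varphi^2/G\le5$.

- On $[0,a]$, we have $G=1$, so the integral is at most 1.
- On $[a,d]$, we have $\varphi(r)^2\le\varphi(d)^2=2\mu e^{\mu(a-d)}$, so the integral is at most $\int_a^d2\mu e^{\mu(r-d)}dr\le2$.
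- On $[d,\infty)$, the integrand is $2\mu e^{\mu(d-r)}$, whose integral is 2. ∎

Together, Theorems 2 and 3 show that at a fixed utilisation below $U^*$, no adaptive barrier can save more than $2+o(1)$ updates of mean inconsistency over Algorithm 1. The inconsistency itself is of order $P$.

**Theorem 4 (Square-root law).** *Suppose that each class $j$ has either constant time $x_j$ or exponential time with mean $x_j$. Put $(\kappa_j,\gamma_j)=(x_j/2,\,1/2)$ in the first case and $(\kappa_j,\gamma_j)=(x_j,1)$ in the second. Every barrier with shares $p_j$ satisfies*

$$D\ge\lambda\Bigl(\sum_jp_j\sqrt{\kappa_j}\Bigr)^2-\sum_jp_j\gamma_j.\tag{11}$$

*Given enough workers of each class, the coefficient of $\lambda$ is best possible.*

*Proof.* Take $\varphi_j=x_j^{-1/2}\mathbf 1_{[0,x_j)}$ for a constant class and $\varphi_j(r)=\sqrt{2/x_j}\,e^{-r/x_j}$ for an exponential class. In both cases,

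$$\int\varphi_j^2=1,\qquad\int_s^\infty\varphi_j^2\le G_j(s)^2,\qquad\int\varphi_j=\sqrt{2\kappa_j},\qquad\int\frac{\varphi_j^2}{G_j}=2\gamma_j.$$

Cauchy–Schwarz gives (10), and Lemma 3 gives (11).

For tightness, run the classes one after another. Use $N_j$ workers for class $j$, under BSP if its time is constant and under ASP otherwise. As $n\to\infty$, that phase has throughput $\lambda_j=N_j/x_j$ and inconsistency $\kappa_j\lambda_j-\gamma_j$. Overall,

$$1/\lambda=\sum_jp_j/\lambda_j,\qquad D=\sum_jp_j(\kappa_j\lambda_j-\gamma_j).$$

If $\lambda_j=\theta/\sqrt{\kappa_j}$ for all $j$, then (11) is an equality. Rounding the $N_j$ to integers has a vanishing relative effect as $\theta\to\infty$. ∎

When all times are constant, (11) also follows from the weighted Caro–Wei bound on independent sets [17]. Lemma 3 extends it to durations that the barrier learns only on completion.

## 6 EVALUATION

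We now measure the room for improvement and compare PSP with the optimum. All comparisons are analytical.

### 6.1 Progress Inconsistency

Table 3 evaluates Theorem 2 for $X=a+\mathrm{Exp}(\mu)$ by solving (6) numerically.

TABLE 3. The Optimum for Shifted Exponential Times

| $a\mu$ | 0.5 | 1 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| Period $\mu d^*$ | 1.24 | 2.20 | 5.12 | 13.19 | 105.34 |
| Ratio to ASP, $\kappa/\mathbb EX$ | 0.97 | 0.92 | 0.79 | 0.65 | 0.53 |
| Threshold $U^*$ | 0.72 | 0.68 | 0.70 | 0.80 | 0.95 |

Some restriction on utilisation is unavoidable. Let $N(t)$ count running updates. A write at time $t$ is counted by $N(t-)-1$ others, and writes occur with intensity at most $\mu N(t)$. Since $\mathbb E\int_0^TN=n\,\mathbb EX$, Cauchy–Schwarz gives

$$n(P-1-D)\le\mu\,\mathbb E\int_0^TN(P-N)\,dt\le\mu n\,\mathbb EX\,(P-\lambda\,\mathbb EX).$$

Every barrier therefore satisfies $D\ge P-1-(1+a\mu)(1-U)P$.

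*Results.* When the fixed and exponential parts have equal means, no barrier improves on ASP by more than about 8% at equal, high throughput. As $U\to1$ with $a\mu$ fixed, the possible improvement vanishes.

### 6.2 Sampling Settings

Consider sampled BSP (pBSP) with fresh samples. All workers start at time 0. After its $k$th write, a worker samples $\beta$ of the other workers uniformly and waits until each has made $k$ writes.

**Theorem 5 (Inconsistency of pBSP).** *Let $X=a+\mathrm{Exp}(\mu)$ with $a>0$, and let $1\le\beta\le P-1$. A run of $K$ rounds has $\lambda\le P/a$ and*

$$\left|D-\frac{P-1}2-\Bigl(1-\frac1K\Bigr)\frac{P-\beta-1}{\beta+2}\right|\le\frac{3P\log(2\beta+2)}{a\mu}.$$

*Proof.* The throughput bound follows from $T\ge Ka$. Let $R_i(k)$ and $W_i(k)$ be the $k$th read and write times of worker $i$, and let $S_i(k)$ be its sample. Then

$$R_i(k+1)=\max_{j\in\{i\}\cup S_i(k)}W_j(k).$$

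We use this formula to define $R_i(K+1)$ as well.

Since $\mathbb Ee^{\mu(X-a)/2}=2$, bounding each maximum by a sum gives

$$\mathbb Ee^{\mu(R_i(K+1)-Ka)/2}\le(2\beta+2)^K.$$

By Jensen's inequality, each worker's expected total wait is at most $K\tau$, where $\tau=(2/\mu)\log(2\beta+2)$. Its $k$th wait is at least the average of $(W_j(k)-W_i(k))^+$ over its sample. Consequently,

$$\Delta:=\sum_{k\le K}\sum_{i\ne j}\mathbb E\bigl(W_j(k)-W_i(k)\bigr)^+\le KP(P-1)\tau,$$

where the inner sum is over ordered pairs. We count three kinds of overlap.

*Same round.* There are $K\binom P2$ pairs. A pair fails to overlap only if its writes are at least $a$ apart. The expected number of failures is at most $\Delta/a$.

*Consecutive rounds.* Updates $(j,k)$ and $(i,k+1)$ overlap exactly when $W_j(k)>R_i(k+1)$ and $R_j(k)<W_i(k+1)$.

For uniform $i$, the set $\{i\}\cup S_i(k)$ is a uniform $(\beta+1)$-subset, independent of the almost surely distinct write times of round $k$. It divides the other $P-\beta-1$ ranks into $\beta+2$ gaps of equal expected size. The first condition therefore holds for an expected $(K-1)P(P-\beta-1)/(\beta+2)$ pairs.

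Failure of the second condition implies $W_j(k)-W_i(k)\ge2a$. This removes at most $\Delta/(2a)$ pairs in expectation.

*Distant rounds.* If $(j,k)$ overlaps $(i,k+r)$ with $r\ge2$, then $W_j(k)-W_i(k)>(r-1)a$. There are at most $\Delta/a$ such pairs in expectation.

The total error lies between $-3\Delta/(2a)$ and $\Delta/a$. Divide by $n=PK$. ∎

Now fix $\beta$ and let $P$, $K$ and $a\mu$ tend to infinity. Then pBSP has

$$\frac DP\longrightarrow\frac12+\frac1{\beta+2}.$$

In this regime, the formula identifies the limit between BSP and ASP suggested by [1, Fig. 14].

For comparison, (6) and $q(z)\sim2ze^{-z}$ give $e^{\mu(d^*-a)}\sim2\mu d^*$. Hence $d^*/a\to1$ and $H(d^*)\to1$. Apply Proposition 1 with $\varepsilon=P^{-1/4}$ and the largest permitted batch. On the same workers, a long run of Algorithm 1 has $\lambda\sim P/a$ and $D\le(1/2+o(1))P$. Theorem 3 shows that this is optimal.

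*Results.* In this low-jitter limit, pBSP loses exactly the factor $1+2/(\beta+2)$. The factor is $4/3$ for the sample size 4 used in [1]. Coming within a factor $1+\eta$ of the optimum requires $\beta\ge2/\eta-2$.

### 6.3 Robustness to Stragglers

Let $m\ge2$ be an integer. Take $b$ slow workers with constant time $m$ and $mb$ fast workers with constant time 1, so $P=(m+1)b$. Every worker must contribute equally.

The grouping strategy of [1] puts a slow worker in every sample. Under pBSP, all workers therefore read at times $0,m,2m,\dots$. This gives $\lambda=P/m$ and $D=(P-1)/2$.

Now keep the slow workers' schedule, but start the fast workers in $m$ batches of size $b$, one time unit apart. Each worker still makes one update per round, and the throughput is unchanged. A round contains $(m+1)\binom b2+mb^2$ overlapping pairs, so

$$D<\frac{3b-1}2.$$

Theorem 4 gives $D\ge P/(2m)-1/2$ for every barrier at this throughput.

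*Results.* Here the inconsistency of grouped pBSP can be reduced by a factor of at least $(m+1)/3$, with no loss of throughput or participation. As $b\to\infty$, no barrier with that throughput gains more than a factor $m+o(1)$.

## 7 CONCLUSION

For independent computation times, progress inconsistency behaves as an interaction energy between read times. This gives the optimal high-throughput trade-off for every i.i.d. law with finite mean when workers are plentiful. It also gives explicit optimal barriers for shifted mixtures of exponentials and for constant or exponential worker classes. PSP misses the optimum by a sample-dependent factor at low jitter, and its grouping strategy can miss it by a factor proportional to straggler slowness.

These bounds concern mean inconsistency and do not bound model accuracy. We have not determined the exact trade-off above the threshold $U^*$, or for barriers that may cancel running updates.

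## REFERENCES

[1] J. Zhao et al., "Federated learning with heterogeneity-aware probabilistic synchronous parallel on edge," *IEEE Trans. Services Comput.*, vol. 15, no. 2, pp. 614–626, 2022.

[2] L. Wang, B. Catterall, and R. Mortier, "Probabilistic synchronous parallel," 2017, arXiv:1709.07772.

[3] Q. Ho et al., "More effective distributed ML via a stale synchronous parallel parameter server," in *Proc. NeurIPS*, 2013.

[4] C.-H. Hu, Z. Chen, and E. G. Larsson, "Scheduling and aggregation design for asynchronous federated learning over wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 41, no. 4, 2023.

[5] Z. Chai et al., "TiFL: A tier-based federated learning system," in *Proc. HPDC*, 2020.

[6] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, "Asynchronous stochastic optimization robust to arbitrary delays," in *Proc. NeurIPS*, 2021.

[7] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," in *Proc. NeurIPS*, 2022.

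[8] S. Dutta, G. Joshi, S. Ghosh, P. Dube, and P. Nagpurkar, "Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD," in *Proc. AISTATS*, 2018.

[9] A. Alahyane, C. Comte, and M. Jonckheere, "Optimization trade-offs in asynchronous federated learning: A stochastic networks approach," 2026, arXiv:2603.26231.

[10] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," 2023, arXiv:2305.12387.

[11] C. N. Likos, A. Lang, M. Watzlawek, and H. Löwen, "Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials," *Phys. Rev. E*, vol. 63, Art. no. 031206, 2001.

[12] A. Sütő, "Ground state at high density," *Commun. Math. Phys.*, vol. 305, pp. 657–710, 2011.

[13] A. Sütő, "Superimposed particles in 1D ground states," 2010, arXiv:1009.0431.

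[14] R. Edwin, "Distribution of points on the real line under a class of repulsive potentials," 2024, arXiv:2405.11428.

[15] W. J. Ventevogel and B. R. A. Nijboer, "On the configuration of systems of interacting particles with minimum potential energy per particle," *Physica A*, vol. 99, no. 3, pp. 569–580, 1979.

[16] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, pp. 99–148, 2007.

[17] S. Sakai, M. Togasaki, and K. Yamazaki, "A note on greedy algorithms for the maximum weighted independent set problem," *Discrete Appl. Math.*, vol. 126, pp. 313–322, 2003.
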